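\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{cex}{Counterexample}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pp}{P^{\perp}}
\newcommand{\ui}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\opt}{opt}

\title{Optimal-Order Error Bounds for Randomized Projection onto the Positive Semidefinite Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jones and Anderson gave two randomized algorithms for approximating the Positive Semidefinite (PSD) projection $X_+$ of a symmetric $n\times n$ matrix $X$. Their error bounds depend on the tail of $X$, or of a shift $X+\alpha I$, and in the spectral norm they carry an extra factor that is logarithmic or of order $\sqrt n$. We replace that factor by $7/5$. We then show that the scaled algorithm competes with the best approximation of $X_+$ itself. With $r$ samples and $q\ge\log n$ power iterations, its error exceeds the optimal rank-$r$ error by $\mathcal O((\lambda_{r+1}(X)+\alpha)\log(n)/q)$ in expectation. This holds in all unitarily invariant norms at once (scaled so that a rank-$r$ projector has norm one), needs no spectral gap, and is sharp in order. An accelerated variant reduces the excess to $\eps(\lambda_{r+1}(X)+\alpha)$ with $\mathcal O(r\log(n/\eps)/\sqrt\eps)$ matrix-vector products. For large $n$ this count is optimal among all algorithms, in each of these norms.
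\end{abstract}

\section{Introduction}

First-order solvers for semidefinite programs spend much of their time replacing a symmetric matrix $X$ by its nearest Positive Semidefinite (PSD) matrix $X_+$. Computing $X_+$ from an eigen-decomposition takes $\mathcal O(n^3)$ operations. Jones and Anderson~\cite{JA} instead compute a low-rank orthogonal projector $P$ with the randomized range finder of~\cite{HMT} and return $\hat X_+=(PXP)_+$. Their vanilla algorithm applies the range finder to $X$. Their scaled algorithm applies it to a multiple of $X+\alpha I$, where $\alpha=|\lambda_n(X)|$, so that no samples are spent on large negative eigenvalues.

The main results of~\cite{JA}, Corollary~1 and Proposition~2 there, bound the expected error by a multiple of the range finder's error bound. The multiple is $\sqrt2$ in the Frobenius norm. In the spectral norm it is either $1+\sqrt n$, or a logarithmic factor accompanied by an additive term. Two losses are involved. The first comes from treating $PXP$ as an arbitrary perturbation of $X$, since $X\mapsto X_+$ has no dimension-free Lipschitz constant in the spectral norm~\cite{Kato}. The second is that the range finder's error is a weak benchmark. For target rank $k$ its bound never falls below $\lambda_{k+1}(X)+\alpha$, even when $X_+$ has rank $k$ and the number of power iterations tends to infinity.

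We remove both losses. For both algorithms, and for every shift $\alpha\ge0$, Theorem~\ref{thm:basic} replaces the spectral factor by $7/5$ and gives a Frobenius bound whose first term involves only positive eigenvalues. Our main result, Theorem~\ref{thm:main}, shows that the scaled algorithm with $r$ samples and $q\ge1$ power iterations satisfies
\[
\E\,\ui{X_+-\hat X_+}\le\min_{\rank Y\le r}\ui{X_+-Y}+7\big((70n)^{\frac1{2q+1}}-1\big)\big(\lambda_{r+1}(X)+\alpha\big)\ui{I_r}
\]
in every unitarily invariant norm, where $I_r$ is a rank-$r$ orthogonal projector. The optimal error appears with coefficient one, there is no oversampling, and the shifted spectrum enters only through a term that vanishes as $q$ grows. Theorem~\ref{thm:fast} accelerates the rate quadratically, and Theorem~\ref{thm:lower} shows that no method based on matrix-vector products improves on the accelerated one by more than a constant factor when $n$ is large. The main tool is Proposition~\ref{prop:comp}: exchanging the order of compression and PSD projection costs at most half the norm of $XP-PX$.

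Several earlier results are close to ours. Goulart, Nakatsukasa and Rontsis~\cite{GNR} bound the Frobenius error of an approximate PSD projection by a Rayleigh--Ritz residual, and conjecture a spectral analogue. Counterexample~\ref{cex} shows that this analogue fails. Clarkson and Woodruff~\cite{CW} compute low-rank PSD approximations whose Frobenius distance to $X$ is near-optimal, a benchmark that includes the whole negative part of $X$. Near-optimal low-rank approximations of $f(X)$ are obtained in~\cite{PK,PMM}, but for PSD $X$ and operator monotone $f$. The Krylov analysis of~\cite{PCM} allows general $f$ and gives Frobenius bounds in terms of polynomial approximation problems.

For low-rank approximation of $X$ itself, Epperly and Webber~\cite{EW} give sharp Frobenius bounds for the range finder, and Saibaba~\cite{Sai} gives gap-dependent bounds in unitarily invariant norms. Musco and Musco~\cite{MM} give gap-free bounds in the spectral and Frobenius norms. We borrow their use of Chebyshev filters, and their idea of separating the spectrum on both sides of the cutoff. Our lower bound is a reduction to the lower bound for principal component analysis of Simchowitz, El Alaoui and Recht~\cite{SER}.

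\section{Notation}

We write $\S_n$ and $\S_n^+$ for the real symmetric and PSD matrices of order $n$. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are listed in nonincreasing order, and $\lambda_i$ alone means $\lambda_i(X)$. For a scalar, $x^\pm=\max\{\pm x,0\}$. The corresponding matrix functions are $X_\pm$, and $|X|=X_++X_-$. As in~\cite{JA}, $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the spectral norm. We put $\langle A,C\rangle=\Tr(A^\top C)$. The letter $P$ always denotes an orthogonal projector, and $\Pp=I-P$.

The symbol $\ui{\cdot}$ stands for any unitarily invariant norm on $\R^{n\times n}$, and $I_r\in\S_n$ is the diagonal matrix with $r$ ones followed by zeros. We use $\ui{AZC}\le\|A\|_\infty\ui{Z}\|C\|_\infty$ without comment. Ky Fan's dominance theorem~\cite{Bhatia} gives
\begin{equation}\label{eq:fan}
\ui{Z}\ge\frac1r\sum_{i\le r}\sigma_i(Z)\,\ui{I_r},\qquad\text{and}\qquad\ui{Z}\le\|Z\|_\infty\ui{I_r}\ \text{ if }\rank Z\le r.
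\end{equation}
The optimal rank-$r$ error is
\[
\opt_r:=\min_{\rank Y\le r}\ui{X_+-Y}=\ui{\diag(\lambda_{r+1}^+,\dots,\lambda_n^+,0,\dots,0)}.
\]
For $Z\in\R^{n\times r}$, $\texttt{orth}(Z)$ is an $n\times r$ matrix with orthonormal columns whose range contains that of $Z$. Arithmetic is exact. The results we quote are stated in the Appendix.

\section{Compression and Projection onto the PSD Cone}

The error of $(PXP)_+$ splits as
\begin{equation}\label{eq:split}
X_+-(PXP)_+=(X_+-PX_+P)+\Delta,\qquad\Delta:=PX_+P-(PXP)_+.
\end{equation}
The first term is an ordinary low-rank approximation error for $X_+$. To control $\Delta$ we need a norm version of the Powers--St\o rmer trace inequality~\cite{PS}. Aggarwal and Singh~\cite{AS} state it for the spectral norm, and in other norms for the positive and negative parts of the left side separately. Our proof does not use their results.

\begin{lem}\label{lem:ps}
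If $M,N\in\S_n^+$ then $\ui{M-(M-N)_+}\le\ui{M^{1/2}N^{1/2}}$.
\end{lem}
\begin{proof}
By continuity we may assume that $M$ and $N$ are invertible. Put $A=M-N$ and
\[
D=\tfrac12(M+N-|A|)=M-A_+,\qquad S=\tfrac12(M+N+|A|)=M+A_-=N+A_+.
\]
Then $SD+DS=\frac12\big((M+N)^2-A^2\big)=MN+NM$. Ineq.~\eqref{eq:agm} of the Appendix, applied to $Z=S^{-1/2}DS^{-1/2}$ with $T=S$, gives
\begin{align*}
2\ui{D}&\le\ui{S^{-1/2}(MN+NM)S^{-1/2}}\\
&\le2\,\|S^{-1/2}M^{1/2}\|_\infty\,\ui{M^{1/2}N^{1/2}}\,\|N^{1/2}S^{-1/2}\|_\infty.
\end{align*}
Both spectral norms are at most one because $M\preceq S$ and $N\preceq S$.
\end{proof}

\begin{prop}[Compression inequality]\label{prop:comp}
For every $X\in\S_n$ and every orthogonal projector $P$,
\[
\ui{PX_+P-(PXP)_+}\le\ui{X_+^{1/2}\Pp X_-^{1/2}}\le\tfrac12\ui{XP-PX}\le\ui{\Pp XP}.
\]
Moreover, $\|XP-PX\|_\infty=\|\Pp XP\|_\infty$.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:ps} to $M=PX_+P$ and $N=PX_-P$. By the polar decomposition there are orthogonal matrices $O_1,O_2$ with $X_+^{1/2}P=O_1M^{1/2}$ and $X_-^{1/2}P=O_2N^{1/2}$. Hence
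\[
O_1M^{1/2}N^{1/2}O_2^\top=X_+^{1/2}PX_-^{1/2}=-X_+^{1/2}\Pp X_-^{1/2},
\]
which proves the first inequality. Let $\Pi_\pm$ be the projectors onto the ranges of $X_\pm$, and let $Z=\Pi_+P\Pi_-$. Then $X_+Z+ZX_-=\Pi_+(XP-PX)\Pi_-$, so Ineq.~\eqref{eq:agm} gives the second. The remaining claims follow from the block off-diagonal form $XP-PX=\Pp XP-PX\Pp$.
\end{proof}

The factor $\frac12$ is attained in the spectral norm by $X=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $P=\diag(1,0)$. Proposition~\ref{prop:comp} bounds one diagonal block of the error by the residual $\Pp XP$. It was conjectured in~\cite[Sec.~2.2]{GNR} that a constant multiple of the residual bounds the whole error in the spectral norm when $PXP\succeq0$. The classical triangular truncation example rules this out, even if also $\Pp X\Pp\preceq0$.

\begin{cex}\label{cex}
Let $D=\diag(L,L^2,\dots,L^N)$ with $L>1$. Let $H_{ij}=1/(i-j)$ for $i\ne j$ and $H_{ii}=0$, so that $\|H\|_\infty\le\pi$ by Hilbert's inequality. Take
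\[
X=\begin{bmatrix}D&\tau H^\top\\\tau H&-D\end{bmatrix},\qquad P=\begin{bmatrix}I&0\\0&0\end{bmatrix}.
\]
As $\tau\downarrow0$, the divided difference formula for the derivative of a matrix function shows that the lower left block of $X_+$ has entries $\tau H_{ij}L^j/(L^i+L^j)+\mathcal O(\tau^2)$. As $L\to\infty$ the coefficient of $\tau$ tends to the upper triangular part of $H$. Testing on the vector of ones shows that this part has norm at least $\sum_{s=2}^N1/s$. The same block of $(PXP)_+$ is zero, and $\|\Pp XP\|_\infty\le\pi\tau$. So the ratio of error to residual is unbounded in $N$.
\end{cex}

We must therefore use more about $P$ than its residual, and the range finder supplies what is needed.

\subsection{Randomized PSD Projection with an Arbitrary Shift}

Alg.~\ref{alg:basic} contains both methods of~\cite{JA}. For $\alpha=0$ it is their Algorithm~2. For $\alpha>0$ it has the same output as their Algorithm~3, by~\cite[Lemma~3]{JA}. In either case $\hat X_+=(PXP)_+$ with $P=QQ^\top$.

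\begin{algorithm}[ht]
\caption{Randomized PSD projection with shift $\alpha$~\cite{JA}}\label{alg:basic}
\textbf{Input:} $X\in\S_n$, number of samples $r$, power parameter $q\ge0$, shift $\alpha\ge0$.\\
\textbf{Output:} $\hat X_+\in\S_n^+$ of rank at most $r$.
\begin{algorithmic}[1]
\State $B=X+\alpha I$, \ $m=2q+1$, \ $\Omega=\texttt{randn}(n,r)$
\State $Q=\texttt{orth}(B^m\Omega)$
\State $\hat X_+=Q(Q^\top XQ)_+Q^\top$
\end{algorithmic}
\end{algorithm}

We begin with bounds that hold for every projector.

\begin{prop}[Deterministic bounds]\label{prop:det}
Let $X\in\S_n$, $\alpha\ge0$ and $B=X+\alpha I$. For $t\ge0$ let $\Pi$ be the spectral projector of $B$ for the eigenvalues of modulus greater than $t+\alpha$. Then, for every $P$,
\begin{align}
\ui{X_+-(PXP)_+}&\le3\,\ui{\Pp B},\label{eq:det1}\\
\|X_+-(PXP)_+\|_\infty&\le\tfrac75\|\Pp B\|_\infty,\label{eq:det2}\\
\|X_+-(PXP)_+\|_\infty&\le t+\tfrac53\|\Pp B\Pi\|_\infty.\label{eq:det3}
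\end{align}
\end{prop}
\begin{proof}
Since $x^+\le|x+\alpha|$, the matrix $X_+$ is $B$ times a contraction, so $\ui{\Pp X_+}\le\ui{\Pp B}$. Also $\Pp XP=\Pp BP$ and $X_+-PX_+P=\Pp X_++PX_+\Pp$. Eq.~\eqref{eq:split} and Proposition~\ref{prop:comp} now give Ineq.~\eqref{eq:det1}. The proposition also gives $\|\Delta\|_\infty\le\frac12\|\Pp B\|_\infty$, so Lemma~\ref{lem:block} in the Appendix yields Ineq.~\eqref{eq:det2}.

For Ineq.~\eqref{eq:det3}, put $s=t+\alpha$, $Y=X-tI=B-sI$ and $\eta=\|\Pp B\Pi\|_\infty$. With $\psi(x)=\min\{x^+,t\}$ we have
\[
X_+=Y_++\psi(X),\qquad(PXP)_+=(PYP)_++\psi(PXP),
\]
where the second identity uses $PXP-tI=PYP-t\Pp$. Both $\psi$ terms lie between $0$ and $tI$, so their difference has norm at most $t$. It remains to prove $\|Y_+-(PYP)_+\|_\infty\le\frac53\eta$. As $Y_+$ is $B\Pi$ times a contraction, $\|\Pp Y_+\|_\infty\le\eta$. By Proposition~\ref{prop:comp} and Lemma~\ref{lem:block} it therefore suffices to show that $C:=Y_+^{1/2}\Pp Y_-^{1/2}$ has norm at most $\eta$.

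Write $\Pi=\Pi_1+\Pi_2$, where $\Pi_1$ belongs to the eigenvalues of $B$ above $s$ and $\Pi_2$ to those below $-s$. Then $C\Pi_1=0$. On the range of $I-\Pi$ we have $Y_-\preceq2sI$. Since $2s(b-s)\le b^2/2$ for all $b$,
\[
\|C(I-\Pi)\|_\infty\le\|\Pp(2sY_+)^{1/2}\|_\infty\le\eta/\sqrt2.
\]
Finally, $Z=\Pi_1\Pp\Pi_2$ satisfies $Y_+Z+ZY_-=\Pi_1(B\Pi\Pp-\Pp B\Pi)\Pi_2$. The commutator here has norm $\|\Pp B\Pi P\|_\infty\le\eta$, so Ineq.~\eqref{eq:agm} gives $\|C\Pi_2\|_\infty\le\eta/2$. Hence $\|C\|_\infty^2\le\eta^2/2+\eta^2/4\le\eta^2$.
\end{proof}

The expected errors involve the range finder constant
\begin{equation}\label{eq:K}
K:=1+\sqrt{\frac{k}{l-1}}+\frac{e\sqrt{k+l}}{l}\sqrt{n-k}.
\end{equation}

\begin{thm}\label{thm:basic}
Let $X\in\S_n$, $\alpha\ge0$, $k,l\ge2$ and $r=k+l\le n$. Let $\hat X_+$ be the output of Alg.~\ref{alg:basic}, and put $\sigma=\sigma_{k+1}(X+\alpha I)$ and $m=2q+1$. Then
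\begin{align}
\E\|X_+-\hat X_+\|_\infty&\le\tfrac75K^{1/m}\sigma,\label{eq:s1}\\
\E\|X_+-\hat X_+\|_\infty&\le t+\frac53\,\frac{K\sigma^m}{(t+\alpha)^{m-1}}\qquad(t\ge0,\ t+\alpha>0),\label{eq:s2}\\
\E\|X_+-\hat X_+\|_\infty&\le(s-\alpha)^++\frac sm,\qquad s:=(2mK)^{1/m}\sigma.\label{eq:s3}
\end{align}
If $q=0$ and $J$ indexes the $k$ largest of the numbers $|\lambda_j+\alpha|$, then
\begin{equation}\label{eq:frob}
\E\|X_+-\hat X_+\|_2^2\le\sum_{j\notin J}(\lambda_j^+)^2+\frac{c\,k}{l-1}\sum_{j\notin J}(\lambda_j+\alpha)^2,
\end{equation}
where $c=2$ if $X\succeq-2\alpha I$, and $c=4$ otherwise.
\end{thm}
\begin{proof}
\textbf{Spectral norm.} Lemma~\ref{lem:gauss}(a) gives $\E\|\Pp B^m\|_\infty\le K\sigma^m$. Ineq.~\eqref{eq:s1} follows from Ineq.~\eqref{eq:det2}, Lemma~\ref{lem:classical}(c) and Jensen's inequality. Ineq.~\eqref{eq:s2} follows from Ineq.~\eqref{eq:det3}, because $\|\Pp B\Pi\|_\infty\le\|\Pp B^m\|_\infty/(t+\alpha)^{m-1}$. For Ineq.~\eqref{eq:s3} take $t=(s-\alpha)^+$ if $\sigma>0$, and use Ineq.~\eqref{eq:s1} if $\sigma=0$.

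\textbf{Frobenius norm.} Let $u_i$ be orthonormal eigenvectors of $X$. Put $H=\sum_{i\in J}\lambda_i^+u_iu_i^\top$, $Y=PHP$ and $A=PXP$. Since $\langle X_+,A_+\rangle\ge\langle X,A_+\rangle=\|A_+\|_2^2$, we have
\[
\|X_+-A_+\|_2^2\le\|X_+\|_2^2-\|A_+\|_2^2.
\]
Next, $\langle A_+,Y\rangle\ge\langle A,Y\rangle=\langle X,Y\rangle\ge\|Y\|_2^2-\langle X_-,Y\rangle$, because $Y\succeq0$, $X_+\succeq H$ and $\langle H,Y\rangle=\|Y\|_2^2$. Therefore
\begin{align*}
\|A_+\|_2^2\ge2\langle A_+,Y\rangle-\|Y\|_2^2&\ge\|Y\|_2^2-2\langle X_-,Y\rangle\\
&\ge\|H\|_2^2-2\|\Pp H\|_2^2-2\langle X_-,Y\rangle.
\end{align*}
Write $p_{ij}=u_i^\top\Pp u_j$, so that $\sum_jp_{ij}^2=p_{ii}$. The last two displays give
\begin{equation}\label{eq:frobdet}
\|X_+-A_+\|_2^2\le\sum_{j\notin J}(\lambda_j^+)^2+2\sum_{i\in J}(\lambda_i^+)^2p_{ii}+2\sum_{i\in J}\sum_{j}\lambda_i^+\lambda_j^-p_{ij}^2.
\end{equation}

Put $b_i=\lambda_i+\alpha$. We claim that the last two terms add up to at most $c\sum_{i\in J}b_i^2p_{ii}$. If every $\lambda_j^-\le2\alpha$, this follows from $\lambda_i^+(\lambda_i^++2\alpha)\le b_i^2$. In general, let $i\in J$ and $\lambda_i>0>\lambda_j$. If $j\notin J$ then $|b_j|\le b_i$, so $\lambda_i^+\lambda_j^-\le(b_i-\alpha)(b_i+\alpha)\le b_i^2$. If $j\in J$ then $\lambda_i^+\lambda_j^-\le(b_i-b_j)^2/4\le b_i^2+b_j^2$. The indices of positive and of negative eigenvalues are disjoint, so the double sum in Ineq.~\eqref{eq:frobdet} is at most $\sum_{i\in J}b_i^2p_{ii}$. So is the single sum before it, and the claim follows.

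Split $B=U_1B_1U_1^\top+U_2B_2U_2^\top$ according to $J$ and its complement, and put $\Omega_i=U_i^\top\Omega$. Multiplying $\Pp B\Omega=0$ by $\Omega_1^\dagger$ gives $\Pp U_1B_1=-\Pp U_2B_2\Omega_2\Omega_1^\dagger$ almost surely. Thus $\sum_{i\in J}b_i^2p_{ii}=\|\Pp U_1B_1\|_2^2\le\|B_2\Omega_2\Omega_1^\dagger\|_2^2$, and Lemma~\ref{lem:gauss}(b) completes the proof.
\end{proof}

The quantity $K^{1/m}\sigma$ is the $\eps_2$ of~\cite{JA}, so Ineq.~\eqref{eq:s1} replaces their spectral factors by $7/5$. As $q\to\infty$, the right side of Ineq.~\eqref{eq:s3} tends to $\sigma_{k+1}(X)$ for the vanilla algorithm and to $\lambda_{k+1}^+$ for the scaled one. If $\lambda_{k+1}<0$, then Ineq.~\eqref{eq:s2} with $t=0$ shows that the scaled algorithm converges geometrically.

The square of the Frobenius bound in~\cite{JA} is $(2+\frac{2k}{l-1})\sum_{j\notin J}(\lambda_j+\alpha)^2$. Ineq.~\eqref{eq:frob} improves on it for the scaled algorithm for all $k$ and $l$, and for the vanilla algorithm whenever $l>2k+1$.

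\subsection{Near-Optimality of the Scaled PSD Projection}

We now compare the output with the best approximation of $X_+$ of the same rank. Without a gap, the range of $P$ need not be close to the leading eigenspace. It is enough that it nearly contains the eigenvectors well above $\lambda_{r+1}$ and is nearly orthogonal to those well below.

\begin{prop}\label{prop:two}
Let $X\in\S_n$, $\rank P=r<n$ and $Y=X-\lambda_{r+1}I$. If
\begin{equation}\label{eq:two}
\|\Pp Y_+\|_\infty\le\delta\qquad\text{and}\qquad\|PY_-\|_\infty\le\delta,
\end{equation}
then $\ui{X_+-(PXP)_+}\le\opt_r+7\delta\ui{I_r}$ in every unitarily invariant norm.
\end{prop}
\begin{proof}
The matrix $\Pp XP=\Pp Y_+P-\Pp Y_-P$ has rank at most $r$ and spectral norm at most $2\delta$. Proposition~\ref{prop:comp} and Ineq.~\eqref{eq:fan} give $\ui{\Delta}\le2\delta\ui{I_r}$ in Eq.~\eqref{eq:split}.

Put $a=\lambda_{r+1}^+$, $V=(X_+-aI)_+$ and $W=(X_+-aI)_-$. The function $x\mapsto x^+$ is nondecreasing and $1$-Lipschitz, so $V$ and $W$ are $Y_+$ and $Y_-$ times contractions. Hence $\|\Pp V\|_\infty\le\delta$ and $\|PW\|_\infty\le\delta$. From $X_+=aI+V-W$ we obtain
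\[
X_+-PX_+P=\Pp(aI-W)\Pp+\Pp V+PV\Pp-PW\Pp-\Pp WP.
\]
Since $\rank V\le r$, each of the last four terms has rank at most $r$ and spectral norm at most $\delta$. Together they contribute at most $4\delta\ui{I_r}$.

For the first term, let $w_j=\lambda_j(W)$ and $w_j'=\lambda_j(\Pp W\Pp)$. The numbers $w_j'$ are also the eigenvalues of $W^{1/2}\Pp W^{1/2}=W-W^{1/2}PW^{1/2}$. By Lemma~\ref{lem:classical}(b),
\[
\ui{\diag(w_j-w_j')}\le\ui{W^{1/2}PW^{1/2}}=\ui{PWP}\le\delta\ui{I_r}.
\]
For $j\le n-r$ we have $w_j=a-\lambda_{n+1-j}^+$. The eigenvalues of $\Pp(aI-W)\Pp$ are therefore $r$ zeros and the numbers
\[
a-w_j'=\lambda_{n+1-j}^++(w_j-w_j'),\qquad j\le n-r.
\]
Its norm is thus at most $\opt_r+\delta\ui{I_r}$. Adding the three contributions proves the claim.
\end{proof}

The next lemma verifies Ineqs~\eqref{eq:two} for polynomial filters. Suppose $B=X+\alpha I\succeq0$, and put $\mu=\lambda_{r+1}+\alpha$, so that $Y=B-\mu I$. Split the eigen-decomposition of $B$ after its $r$ largest eigenvalues as $B=U_1B_1U_1^\top+U_2B_2U_2^\top$. For a standard Gaussian $\Omega\in\R^{n\times r}$ define
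\[
\Omega_i=U_i^\top\Omega,\qquad G=\Omega_2\Omega_1^{-1},\qquad g=\max\{1,\|G\|_\infty\}.
\]

\begin{lem}\label{lem:filter}
We have $\E\sqrt g\le5\sqrt n$. Let $p$ be a polynomial with $|p|\le1$ on $[0,\mu]$ and $p\ge1$ on $[\mu,\infty)$, and let $P$ project onto the range of $p(B)\Omega$. Then almost surely $\rank P=r$ and, for all $0\le s_1\le\mu\le s_2$,
\begin{align}
\|\Pp Y_+\|_\infty&\le s_2-\mu+g\sup_{b\ge s_2}\frac{b-s_2}{p(b)},\label{eq:up}\\
\|PY_-\|_\infty&\le\mu-s_1+g\sup_{0\le b\le s_1}(s_1-b)|p(b)|.\label{eq:down}
\end{align}
\end{lem}
\begin{proof}
Integrating the tail bound in Lemma~\ref{lem:gauss}(c) gives $\E\|\Omega_1^{-1}\|_\infty^{1/2}\le2(2.35\sqrt r)^{1/2}$. The same lemma gives $\E\|\Omega_2\|_\infty^{1/2}\le(2n)^{1/4}$. By independence, $\E\sqrt g\le1+3.7\sqrt n\le5\sqrt n$.

The range of $P$ is that of $U_1+U_2F$, where $F=p(B_2)G\,p(B_1)^{-1}$, so $P$ has rank $r$. The columns of $U_2-U_1F^\top$ are orthogonal to this range. Consequently
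\[
\Pp U_1=-\Pp U_2\,p(B_2)G\,p(B_1)^{-1},\qquad PU_2=PU_1\,p(B_1)^{-1}G^\top p(B_2).
\]
Now $Y_+$ is within $s_2-\mu$ of $U_1(B_1-s_2I)_+U_1^\top$ in the spectral norm. The first identity and $\|p(B_2)\|_\infty\le1$ give Ineq.~\eqref{eq:up}. Likewise $Y_-$ is within $\mu-s_1$ of $U_2(s_1I-B_2)_+U_2^\top$. The second identity and $\|p(B_1)^{-1}\|_\infty\le1$ give Ineq.~\eqref{eq:down}.
\end{proof}

\begin{thm}[Main theorem]\label{thm:main}
Let $X\in\S_n$ and $\alpha\ge0$ satisfy $X+\alpha I\succeq0$. Run Alg.~\ref{alg:basic} with $1\le r<n$ and $q\ge1$. There is a random variable $\delta\ge0$ with
\[
\E\,\delta\le\big((70n)^{\frac1{2q+1}}-1\big)(\lambda_{r+1}+\alpha)
\]
such that almost surely, for all unitarily invariant norms,
\[
\opt_r\le\ui{X_+-\hat X_+}\le\opt_r+7\delta\ui{I_r}.
\]
\end{thm}
\begin{proof}
The lower bound holds because $\rank\hat X_+\le r$. If $\mu=0$ then $\rank B\le r$, so $\Pp B=0$ almost surely and the error vanishes by Ineq.~\eqref{eq:det1}.

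Suppose $\mu>0$. Apply Lemma~\ref{lem:filter} with $p(b)=(b/\mu)^m$, $s_1=\mu/\kappa$ and $s_2=\mu\kappa$, where $\kappa=g^{1/m}\ge1$. Since $(x-1)/x^m\le1/m$ for $x\ge1$, the last term of Ineq.~\eqref{eq:up} is at most $s_2/m$. Since $(1-x)x^m\le1/m$ for $0\le x\le1$, the last term of Ineq.~\eqref{eq:down} is at most $s_1/m$. As $\mu-s_1\le s_2-\mu$, Ineqs~\eqref{eq:two} hold with
\[
\delta=\big((1+1/m)\kappa-1\big)\mu,
\]
and Proposition~\ref{prop:two} applies. Because $m\ge2$, Jensen's inequality gives $\E\kappa\le(\E\sqrt g)^{2/m}\le(25n)^{1/m}$. Finally, $1+1/m\le e^{1/m}$ and $25e<70$.
\end{proof}

For $q\ge\log n$ we get $\E\delta=\mathcal O((\lambda_{r+1}+\alpha)\log(n)/q)$. The bounds of~\cite{JA} assume that $\alpha$ equals $|\lambda_n|$ exactly, whereas Theorem~\ref{thm:main} accepts any upper estimate.

\subsection{An Accelerated PSD Projection}

A Chebyshev filter satisfies Ineqs~\eqref{eq:two} at a much lower degree, provided that its interval of oscillation ends just below $\mu$. Alg.~\ref{alg:fast} locates this point first. We write $T_m$ for the Chebyshev polynomial of degree $m$.

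\begin{algorithm}[ht]
\caption{Accelerated randomized PSD projection}\label{alg:fast}
\textbf{Input:} $X\in\S_n$, $1\le r\le n-2$, $\eps\in(0,1)$, and $\alpha\ge0$ with $X+\alpha I\succeq0$.\\
\textbf{Output:} $\hat X_+\in\S_n^+$ of rank at most $r$.
\begin{algorithmic}[1]
\State $B=X+\alpha I$, \ $\eta=\eps/21$, \ $m=\lceil\sqrt{6/\eta}\,\log(2\cdot10^4n/\eta)\rceil$
\State Compute $z_{r+1}$ for $B$ by block Krylov iteration with rank $r+1$ and accuracy $\eta/3$ \Comment{Lemma~\ref{lem:mm}}
\State $\theta=(1-3\eta/2)\|Bz_{r+1}\|_2$, \ $\Omega=\texttt{randn}(n,r)$
\State $Q=\texttt{orth}(T_m(B/\theta)\Omega)$ if $\theta>0$, and $Q=\texttt{orth}(B\Omega)$ otherwise
\State $\hat X_+=Q(Q^\top XQ)_+Q^\top$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:fast}
Alg.~\ref{alg:fast} uses $\mathcal O(r\log(n/\eps)/\sqrt\eps)$ products of $X$ with vectors. With probability at least $0.9$, for all unitarily invariant norms,
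\[
\ui{X_+-\hat X_+}\le\opt_r+\eps(\lambda_{r+1}+\alpha)\ui{I_r}.
\]
\end{thm}
\begin{proof}
The count follows from Lemma~\ref{lem:mm} and the choice of $m$. By Lemmas~\ref{lem:filter} and~\ref{lem:mm} and Markov's inequality, with probability at least $0.94$ we have both $g\le10^4n$ and $\big|\|Bz_{r+1}\|_2-\mu\big|\le\eta\mu/3$. On this event
\[
(1-2\eta)\mu\le\theta\le(1-\eta)\mu,\qquad\Gamma:=\tfrac12e^{m\sqrt{\eta/6}}\ge g/\eta.
\]
If $\mu=0$ then $\theta=0$, and the error vanishes as in Theorem~\ref{thm:main}. Otherwise apply Lemma~\ref{lem:filter} with $p(b)=T_m(b/\theta)/T_m(\mu/\theta)$, $s_1=\theta$ and $s_2=(1+\eta)\mu$.

For $b\ge\theta$ we have $T_m(b/\theta)=\cosh(m\,y(b))$, where $y(b)=\operatorname{arccosh}(b/\theta)$. On $(\theta,s_2]$ the derivative satisfies $y'(b)=(b^2-\theta^2)^{-1/2}\ge(6\eta\mu^2)^{-1/2}$. Hence $y(\mu)$ and $y(s_2)-y(\mu)$ are both at least $\sqrt{\eta/6}$. Since $e^x/2\le\cosh x\le e^x$ for $x\ge0$, it follows that $|p|\le1/\Gamma$ on $[0,\theta]$ and $p(s_2)\ge\Gamma$. Moreover $b/p(b)$ is nonincreasing for $b\ge\theta$, because $\cosh y/\cosh(my)$ is. Ineqs~\eqref{eq:up} and~\eqref{eq:down} now give
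\[
\|\Pp Y_+\|_\infty\le\eta\mu+gs_2/\Gamma\le3\eta\mu,\qquad\|PY_-\|_\infty\le2\eta\mu+g\theta/\Gamma\le3\eta\mu.
\]
Proposition~\ref{prop:two} with $\delta=3\eta\mu$ completes the proof.
\end{proof}

If $X\succeq-I$ and $\rank X_+\le r$, then Theorem~\ref{thm:fast} with $\alpha=1$ gives an error of at most $\eps\ui{I_r}$. Its cost cannot be reduced even on this class, for a single norm and an output of unrestricted rank.

\begin{thm}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ with the following property. Let $r\ge1$, $0<\eps\le\eps_0$ and $n\ge n_0(r,\eps)$, and fix a unitarily invariant norm. Suppose a randomized adaptive algorithm accesses $X$ through at most $T$ matrix-vector products. Suppose that for every $X\in\S_n$ with $X\succeq-I$ and $\rank X_+\le r$ it returns, with probability at least $1/2$, a matrix $Y$ with $\ui{X_+-Y}\le\eps\ui{I_r}$. Then $T\ge c\,r\log(n)/\sqrt\eps$.
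\end{thm}
\begin{proof}
Put $\gamma=20000\,\eps$, with $\eps_0$ chosen so that $\gamma\le1/2$. Let $M$ and $D=2\gamma/(1-\gamma)$ be as in Lemma~\ref{lem:ser}, and note that $2\gamma\le D\le4\gamma\le2$. Run the algorithm on
\[
X=\tfrac16\big(M-(2+D/2)I\big).
\]
As $n\to\infty$, with probability tending to one, $X\succeq-I$ and $X$ has exactly $r$ positive eigenvalues, all within $\eps$ of $h:=D/12\ge\gamma/6$. We work on this event and assume that the algorithm succeeds. Symmetrizing $Y$ does not increase its error, so we take $Y\in\S_n$.

Let $\Pi$ project onto the range of $X_+$. By Ineq.~\eqref{eq:fan}, the $r$ largest singular values of $Y-h\Pi$ sum to at most $2\eps r$. If $V_0$ holds $r$ leading orthonormal eigenvectors of $Y$, then
\[
h\Tr(V_0^\top\Pi V_0)\ge\Tr(V_0^\top YV_0)-2\eps r\ge\Tr(\Pi Y)-2\eps r\ge hr-4\eps r.
\]
So at most $8\eps r/h\le48\eps r/\gamma$ eigenvalues of $V_0^\top\Pi V_0$ lie below $1/2$. The range of $V_0$ therefore contains a subspace $\mathcal V$ of dimension at least $(1-48\eps/\gamma)r$ on which $\|(I-\Pi)x\|_2\le\|\Pi x\|_2$.

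Draw an independent $Z\in\R^{n\times r}$ with i.i.d.\ $\mathcal N(0,1/n)$ entries. Let $V$ hold the $r$ leading Ritz vectors of $M$ from the range of $(X+I)^N[V_0\ Z]$. This costs at most $2r(N+1)$ further products. We choose $N$, depending only on $\gamma$, so that two estimates hold with probability tending to one.

First, if $x\in\mathcal V$ and $y=(X+I)^Nx$, then $\|(I-\Pi)y\|_2\le(1+h/2)^{-N}\|\Pi y\|_2$. For large $N$ the Rayleigh quotient of $M$ is thus at least $2+D-\gamma/100$ on $(X+I)^N\mathcal V$, a space of the same dimension as $\mathcal V$.

Second, for a fixed polynomial $f$, the matrix $Z^\top f(M)Z$ converges in probability to $(\int f\,d\rho)I$, where $\rho$ is the semicircle law. Indeed, given $M$, its mean is $n^{-1}\Tr f(M)\,I$ and its entries have variance at most $2\|f(M)\|_\infty^2/n$. We have $X+I=w(M)$, where $w(x)=(x+4-D/2)/6$ is positive and increasing on $[-2,2]$. Hence $\int xw^{2N}d\rho\big/\int w^{2N}d\rho\to2$ as $N\to\infty$. For large $N$ the Rayleigh quotient of $M$ is thus at least $2-\gamma/100$ on the $r$-dimensional range of $(X+I)^NZ$.

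By the Courant--Fischer theorem,
\[
\Tr(V^\top MV)\ge r\Big(2+D-\frac{\gamma}{100}-\frac{48\eps D}{\gamma}\Big)\ge\Big(1-\frac\gamma{100}\Big)r(2+D).
\]
Since $\sum_{i\le r}\sigma_i(M)\to r(2+D)$, Ineq.~\eqref{eq:pca} holds with probability at least $1/2-o(1)$, where the $o(1)$ depends on neither the algorithm nor the norm. Lemma~\ref{lem:ser} forces $T+2r(N+1)>c_0r\log(n)/\sqrt\gamma$ for large $n$. As $N$ does not depend on $n$, the theorem follows.
\end{proof}

\section{PSD Projection Examples}

The following two examples show that our analysis of the scaled algorithm is tight. In both, $\alpha>0$ equals $|\lambda_n|$.

\begin{ex}[The rate in Theorem~\ref{thm:main}]
Let $n>4r+2$. Let $X$ be diagonal with entries $h$ ($r$ times), then $0$ ($n-r-1$ times), then $-\alpha$. Choose $h>0$ so that $(1+h/\alpha)^{2m}=\beta:=(n-2r-2)/(2r)$. Here $\opt_r=0$ and $\lambda_{r+1}+\alpha=\alpha$.

Let $\omega_j^\top$ be the rows of $\Omega$ and $S=\sum_{r<j<n}\omega_j\omega_j^\top$. For $i\le r$,
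\[
P_{ii}=\beta\,\omega_i^\top\Big(S+\beta\sum_{j\le r}\omega_j\omega_j^\top\Big)^{-1}\omega_i\le\beta\,\omega_i^\top S^{-1}\omega_i.
\]
Lemma~\ref{lem:gauss}(b) gives $\E\Tr S^{-1}=r/(n-2r-2)$, so $\E P_{ii}\le1/2$. The matrix $\Pp(X_+-\hat X_+)=\Pp X_+$ has rank at most $r$ and trace $h\sum_{i\le r}(1-P_{ii})$. By Ineq.~\eqref{eq:fan},
\[
\E\,\ui{X_+-\hat X_+}\ge\frac h2\ui{I_r}\ge\frac{\alpha\log\beta}{4(2q+1)}\ui{I_r}.
\]
For large $n$, $r\le\sqrt n$ and $q\ge\log n$, this matches Theorem~\ref{thm:main} up to an absolute constant in every unitarily invariant norm.
\end{ex}

\begin{ex}[The constants in Ineq.~\eqref{eq:frob}]
Let $q=0$, $n>r=k+l$ and $\tau\ge0$. Let $X$ be diagonal with entries $h>\tau$ ($k$ times), then $\tau$ ($n-k-1$ times), then $-\alpha$. Let $U_1,U_2$ hold the coordinate vectors of the first two groups, and put $\Omega_i=U_i^\top\Omega$. The last coordinate vector lies in the kernel of $P$, so
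\begin{align*}
\|X_+-\hat X_+\|_2^2&\ge\|\Pp X_+\Pp\|_2^2+2\|\Pp X_+P\|_2^2\\
&\ge(n-r-1)\tau^2+2(h-\tau)^2\|\Pp U_1U_1^\top P\|_2^2.
\end{align*}
As in the proof of Theorem~\ref{thm:basic}, $(h+\alpha)\Pp U_1=-(\tau+\alpha)\Pp U_2\Omega_2\Omega_1^\dagger$. Let $C$ be an orthonormal basis of the kernel of $\Omega_1$. As $h\to\infty$, $P$ tends to the projector onto the range of $[U_1\ \ U_2\Omega_2C]$. Given $\Omega_1$, the Gaussian matrices $\Omega_2C$ and $\Omega_2\Omega_1^\dagger$ are independent. Fatou's lemma and Lemma~\ref{lem:gauss}(b) give
\[
\liminf_{h\to\infty}\E\|X_+-\hat X_+\|_2^2\ge(n-r-1)\Big(\tau^2+\frac{2k}{l-1}(\tau+\alpha)^2\Big).
\]
The right side of Ineq.~\eqref{eq:frob} is the same expression with $n-k-1$ in place of $n-r-1$. Letting $n\to\infty$ with $\tau>0$ shows that neither of its coefficients $1$ and $c=2$ can be lowered while keeping the other.
\end{ex}

\section{Conclusion}

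Passing from a range finder to a PSD projection costs only a constant factor in every unitarily invariant norm. With a shift and power iterations, the error approaches that of the best approximation of $X_+$ of the same rank, at the sharp gap-free rate $\log(n)/q$. A Chebyshev filter attains the optimal number of matrix-vector products. We do not claim that the constants $7/5$, $7$ and $c=4$ are best possible, and Theorem~\ref{thm:lower} is proved only for $n$ large in terms of $r$ and $\eps$. Finite precision effects and the behaviour inside a semidefinite solver remain to be studied.

\section{Appendix}

\begin{lem}\label{lem:block}
Let $M,\Delta\in\S_n$ with $\Delta=P\Delta P$ and $\|\Pp M\|_\infty\le\eta$. Then $\|M-PMP+\Delta\|_\infty$ is at most $\frac75\eta$ if $\|\Delta\|_\infty\le\eta/2$, and at most $\frac53\eta$ if $\|\Delta\|_\infty\le\eta$.
\end{lem}
\begin{proof}
Suppose $\|\Delta\|_\infty\le d\eta$. For a unit vector $x$ put $x_1=Px$, $x_2=\Pp x$ and $b=\|x_2\|_2$. The quadratic form at $x$ equals $x_1^\top\Delta x_1+x_2^\top\Pp M(2x_1+x_2)$. For any $a>0$ its modulus is at most
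\[
\eta\Big(d(1-b^2)+b\sqrt{4-3b^2}\Big)\le\eta\Big(d(1-b^2)+\frac{ab^2}2+\frac{4-3b^2}{2a}\Big).
\]
If $a-3/a\le2d$, this is at most $\eta(d+2/a)$. Take $a=9/4$ for $d=1/2$, which gives $25/18<7/5$, and $a=3$ for $d=1$.
\end{proof}

The remaining statements are quoted from the literature.

\begin{lem}\label{lem:classical}
\emph{(a)}~\cite{BD} For $S,T\in\S_n^+$ and $Z\in\R^{n\times n}$,
\begin{equation}\label{eq:agm}
2\ui{S^{1/2}ZT^{1/2}}\le\ui{SZ+ZT}.
\end{equation}
\emph{(b)} (Lidskii--Mirsky, see~\cite{Bhatia}) For $A,C\in\S_n$, $\ui{\diag(\lambda_j(A)-\lambda_j(C))}\le\ui{A-C}$.

\noindent\emph{(c)}~\cite[Prop.~8.6]{HMT} For $B\in\S_n$ and odd $m\ge1$, $\|\Pp B\|_\infty\le\|\Pp B^m\|_\infty^{1/m}$.
\end{lem}

\begin{lem}\label{lem:gauss}
Let $\Omega$ denote a standard Gaussian matrix.

\noindent\emph{(a)}~\cite[Thm.~10.6]{HMT} Let $A\in\R^{n\times n}$, $k,l\ge2$, $k+l\le n$ and $\Omega\in\R^{n\times(k+l)}$. If $\Pp A\Omega=0$ then $\E\|\Pp A\|_\infty\le K\sigma_{k+1}(A)$, with $K$ from Eq.~\eqref{eq:K}.

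\noindent\emph{(b)}~\cite[Props~10.1, 10.2]{HMT} For fixed $S,T$ we have $\E\|S\Omega T\|_2^2=\|S\|_2^2\|T\|_2^2$. If $\Omega\in\R^{k\times(k+l)}$ and $l\ge2$, then $\E\|\Omega^\dagger\|_2^2=\E\Tr(\Omega\Omega^\top)^{-1}=k/(l-1)$.

\noindent\emph{(c)}~\cite[Prop.~10.1]{HMT}, \cite[Thm.~3.3]{SST} If $\Omega\in\R^{a\times b}$ then $\E\|\Omega\|_\infty\le\sqrt a+\sqrt b$. If $\Omega\in\R^{r\times r}$ then $\mathbb P(\|\Omega^{-1}\|_\infty\ge x)\le2.35\sqrt r/x$ for $x>0$.
\end{lem}

\begin{lem}[{\cite[Thms~1, 12]{MM}}]\label{lem:mm}
Let $B\in\S_n$, $j<n$ and $\eta\in(0,1)$. Randomized block Krylov iteration with rank $j$ and accuracy $\eta$ uses $\mathcal O(j\log(n)/\sqrt\eta)$ matrix-vector products. With probability at least $0.99$ it returns orthonormal $z_1,\dots,z_j$ with $\big|\|Bz_i\|_2^2-\sigma_i(B)^2\big|\le\eta\,\sigma_{j+1}(B)^2$ for all $i\le j$.
\end{lem}

\begin{lem}\label{lem:ser}
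Fix $r\ge1$ and $\gamma\in(0,1/2]$. Put $D=2\gamma/(1-\gamma)$ and define $\nu>1$ by $\nu+1/\nu=2+D$. Let $M=W+\nu UU^\top$, where $W\in\S_n$ is drawn from the Gaussian orthogonal ensemble with off-diagonal variance $1/n$, and $U\in\R^{n\times r}$ is an independent uniformly random matrix with orthonormal columns. The following hold as $n\to\infty$.

\noindent\emph{(a)}~\cite{CDF} In probability, $\lambda_i(M)\to2+D$ for $i\le r$, $\lambda_{r+1}(M)\to2$ and $\lambda_n(M)\to-2$, and the spectral distribution of $M$ tends to the semicircle law on $[-2,2]$.

\noindent\emph{(b)} (A weakened form of~\cite[Prop.~2.1, Thm.~2.2]{SER}) There is an absolute constant $c_0>0$ with the following property. If a randomized adaptive algorithm makes at most $c_0r\log(n)/\sqrt\gamma$ products with $M$ and returns $V\in\R^{n\times r}$ with orthonormal columns, then the probability that
\begin{equation}\label{eq:pca}
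\Tr(V^\top MV)\ge\Big(1-\frac\gamma{50}\Big)\sum_{i\le r}\sigma_i(M)
\end{equation}
tends to zero, uniformly over all such algorithms.
\end{lem}

\end{document}
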